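\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An End-to-End Quartic Quantum Speedup\\ for Recommendation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system has to find a product that a given user will like and has not yet rated. We determine the classical and quantum query complexity of this task in the standard latent factor model. Users and products are random vectors in $\R^k$, and a constant fraction of the resulting thumbs up / thumbs down ratings is known.

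A variant of the quantum algorithm of Kerenidis and Prakash runs in time $O(\sqrt{k}\,\mathrm{polylog}(mn))$ for $m$ users and $n$ products, and on noiseless ratings it succeeds with probability above $0.89$. We prove that every classical algorithm making $o(k^2/\log^4k)$ queries to the same data succeeds with probability at most $1/2+o(1)$, as a random guess does. The speedup is therefore quartic. It is unconditional, holds on average over a natural distribution, and concerns the recommendation task itself. For noisy ratings we also prove that the quantum algorithm is optimal in running time, up to logarithmic factors, and that no quantum algorithm of similar cost is more accurate. Finally, predicting one specified rating takes $\widetilde\Theta(k)$ quantum and $\widetilde\Theta(k^2)$ classical queries. So recommending is polynomially easier than predicting for quantum computers, while for classical computers it is not.
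\end{abstract}

\section{Introduction}

An online platform with $m$ users and $n$ products knows how some of the users rated some of the products. When a user arrives, the platform must name a product that this user has not rated and is likely to enjoy. Kerenidis and Prakash \cite{KP17} gave a quantum algorithm for this problem. It projects the user's row of ratings onto the top $k$ singular vectors of the data and measures the result, in time polynomial in $k$ and polylogarithmic in $mn$. Their proposal drew attention because it is end-to-end: the input is classical data, and one measurement outcome is all that the application requires.

Tang \cite{T19} showed that a classical algorithm can use the same data structure to run in time $\mathrm{poly}(k)\,\mathrm{polylog}(mn)$ as well. This leaves the question of how large the polynomial advantage is. The exponent matters, since a quadratic speedup is expected to be consumed by the cost of error correction while a quartic one may survive it \cite{B21}.

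A quartic gap was recently proved for the task of sampling from the output of a quantum linear algebra routine \cite{CHKO26}. A classical recommender, however, has no obligation to imitate a quantum one. It may find a similar user, follow a few links in the data, or do anything else that ends with a good product. To show that quantum computers are better at recommending, one has to rule out all such methods, on data in which the known ratings do predict the unknown ones. This is what we do here. We first discuss the data, the task and the resources, and then state our results in section \ref{results} and compare them with earlier work in section \ref{related}.

\paragraph*{The latent factor assumption.}
The usual explanation of low rank is that each product has $k$ attributes and each user has $k$ weights, and that the utility of a product to a user is the inner product of the two vectors \cite{KBV09}. In the basic generative model these vectors are independent Gaussians \cite{SM07}. A binary rating is the sign of the utility, possibly after adding noise \cite{DPBW14}. We work in exactly this model and plant no further structure in it.

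\paragraph*{Recommendation and prediction.}
One way to recommend is to predict the user's rating of several products and offer the best. The guiding idea of \cite{KP17} is that this does more work than necessary, because a recommender is free to choose the product about which it makes a claim. Its authors suggested that quantum algorithms profit from this freedom and classical ones do not. We study both tasks, which lets us prove a precise form of that suggestion.

\paragraph*{Computational resources.}
As in \cite{KP17,T19}, the known ratings are kept in a data structure that supports length-squared sampling. There is no other preprocessing, and we measure the cost of serving one user. Quantum algorithms may read the memory in superposition. Our algorithms only look up individual ratings. Our lower bounds allow any cell of the data structure to be read and do not charge for computation.

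\subsection{Our results}\label{results}

Let a product of utility $x$ receive a rating in $\{\pm1\}$ with mean $\phi(x)$, and put $\lambda=\E[g\phi(g)]$ for a standard Gaussian $g$. Noiseless ratings have $\phi=\mathrm{sign}$ and $\lambda=\sqrt{2/\pi}$. A random product is good with probability $1/2$. The following table gives the number of queries needed to beat a random guess by a small constant.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & Classical & Quantum\\ \hline
Recommend an unrated product & $\widetilde\Theta(k^2)$ & $\widetilde\Theta(\sqrt k)$\\
Predict a specified rating & $\widetilde\Theta(k^2)$ & $\widetilde\Theta(k)$
\end{tabular}
\end{center}

\noindent The two quantum lower bounds assume that $\phi$ is smooth, as it is for logistic noise. All other bounds include the noiseless case.

\paragraph*{A quartic speedup.}
A quantum algorithm running in time $O(\sqrt k\,\mathrm{polylog}(mn))$ recommends a good unrated product with probability $(1+\lambda)/2-o(1)$ (Theorem \ref{qrec}). For noiseless ratings this is $0.8989\ldots$ in the limit. A classical algorithm with $o(k^2/\log^4k)$ queries does no better than $1/2+o(1)$ (Corollary \ref{classical}).

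The lower bound is our main result. It follows from a statement about random matrices of rank $k$: after $o(k^2/\log^4k)$ entries have been read adaptively and \emph{with infinite precision}, one cannot point to an unread entry that tends to be larger than a random entry (Theorem \ref{main}). This is close to sharp, since $(k+1)^2-1$ entries determine one more entry exactly.

The proof has two steps. First, a rotation of the latent vectors preserves their distribution, essentially resamples one chosen entry, and moves every other entry by only $\widetilde O(1/k)$. Second, we apply this rotation to half of the latent coordinates, and show that the other half conceals such small movements from any algorithm with far fewer than $k^2$ queries.

\paragraph*{Projecting and measuring is optimal.}
For smooth $\phi$, a quantum algorithm with $o(\sqrt k/\log k)$ queries has no advantage over guessing. Moreover, a quantum algorithm with as many as $o(k^{4/7}/\log k)$ queries succeeds with probability at most $(1+\lambda)/2+o(1)$ (Theorem \ref{qlower}). Thus the best possible accuracy rises from $1/2$ to exactly $(1+\lambda)/2$ at about $\sqrt k$ queries, and stays there over a polynomial range of costs. The method of \cite{KP17} attains this value.

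\paragraph*{Scope.}
Like \cite{KP17}, we assume that a constant fraction of the ratings is known. The classical lower bound does not apply to a system that has already factored the data offline. Also, our low rank matrix is the matrix of utilities. The Boolean matrix of good products is only within constant relative Frobenius distance of rank $k+1$, whereas the analysis in \cite{KP17} needs this distance to be small. We therefore give our own analysis of the algorithm. We do not know whether the gap remains quartic when this distance tends to zero.

\subsection{Comparisons with related work}\label{related}

Tang's algorithm was improved in a series of works, including \cite{CGLLTW22,BT24}. For a well conditioned matrix $A$, the algorithm of Bakshi and Tang \cite{BT24} has cost quartic in $\norm{A}_F/\norm{A}$, while the quantum cost is linear in this ratio \cite{KP17,GSLW19}. In our model the ratio is about $\sqrt k$. The exponents in our upper bounds are thus the expected ones, and we claim no new algorithmic technique.

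Mande and Shao \cite{MS25} proved a quadratic separation for sampling from a row of a low rank approximation. The closest work to ours is that of Chakrabarti, Herman, Kim and Ozgul \cite{CHKO26}. They prove nearly quartic worst case separations for sampling, within a small total variation distance, from the solution of a linear system, from a row of a rank one truncation, and from related vectors. These results concern a prescribed output distribution, and do not bound the cost of finding a good product. The matrices in \cite{CHKO26} are built from a Hadamard block and a block of independent signs, and the proof uses that the unread signs remain independent of those read. Data from which one can recommend cannot have this property. We share with that proof the use of a martingale tail bound followed by a union bound over outputs.

One might hope to show that a few entries of a random rank $k$ matrix look independent. This fails long before $k^2$ queries, because signed four-cycles reveal the dependence in a block of $O(k)$ entries (see \cite{BBH21}). Our lower bound covers a range in which the structure is easy to detect but cannot be used. Bounds of order $k^2$ are known for the different problem of testing the rank \cite{BLWZ19}. Quartic speedups have also been reported for planted inference problems \cite{H20,SOKB24}, where the comparison is with particular classical algorithms.

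Our bound on quantum accuracy is modeled on a question of Kretschmer \cite{K21}, who showed that measuring a random state is essentially the best efficient way to find one of its heavy coordinates. Finding heavy coordinates was earlier used as a source of quantum advantage in Aaronson's Fourier fishing problem \cite{A10}. Our proof combines the rotation above with the polynomial method \cite{BBCMW01} and Zhandry's small range distributions \cite{Z12}.

Section 2 collects the known results that we use, and section 3 defines the model. Section 4 presents the algorithms. Section 5 proves the classical lower bound and section 6 the quantum lower bounds. A random matrix estimate is deferred to the appendix.

\section{Preliminaries}

\subsection{Linear algebra and probability}
We write $A_i$ for the $i$-th row of $A$, $\norm{A}$ for the operator norm and $\one$ for the all ones vector. Logarithms are natural and $L=\log k$. The letter $g$ denotes a standard Gaussian. Asymptotic notation refers to $k\to\infty$ and is uniform in $m$ and $n$. A tilde hides powers of $L$.

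\begin{theorem}[{\cite[Corollary 5.35]{V12}}]\label{gauss}
Let $d\ge D$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times D$ matrix of independent standard Gaussians are within $\sqrt D+t$ of $\sqrt d$.
\end{theorem}

\begin{theorem}[{Rudelson's inequality, \cite[Theorem 5.48]{V12}}]\label{rudelson}
If a matrix $Z$ has $N\ge2$ independent rows with common second moment matrix $\Sigma$, then
\[
\E\norm{Z}^2\le 2N\norm{\Sigma}+O(\log N)\,\E\max_a\norm{Z_a}^2 .
\]
\end{theorem}
\noindent The bound does not depend on the number of columns, so by taking limits it holds for rows in a separable Hilbert space.

The next statement combines Akhiezer's extension of the Fej\'er--Riesz theorem with Bernstein's inequality for entire functions of exponential type.

\begin{theorem}[{\cite[Sections 7.5 and 11.1]{B54}}]\label{bernstein}
Let $H:\R\to[0,1]$ be a finite linear combination of functions $e^{\iota\omega t}$ with real frequencies $|\omega|\le2\nu$. Then $H=|\psi|^2$ for a smooth $\psi:\R\to\mathbb{C}$ with $|\psi'|\le\nu$ and $|\psi''|\le\nu^2$.
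\end{theorem}

\subsection{Quantum information}
Quantum projection with a threshold was introduced in \cite{KP17}. We use the version obtained by applying the threshold projector of \cite{GSLW19} to the standard block encoding of $B/(2N)$.

\begin{theorem}[\cite{GSLW19}]\label{proj}
Let $B\in[-2,2]^{N\times N}$ be given by an oracle for its entries, and suppose that $B$ has no singular value in $(\sigma/2,\sigma)$. Let $\Pi$ project onto the right singular vectors with singular value at least $\sigma$. There is a circuit with $O((N/\sigma)\log(1/\delta))$ queries, and $\mathrm{polylog}(N/\delta)$ gates per query, whose block with all ancillas in state $\ket0$ is within $\delta$ of $\Pi$ in operator norm.
\end{theorem}

Amplitude estimation \cite{BHMT02}, applied to a Hadamard test, finds the real part of a given amplitude of a circuit within $\epsilon$, with probability $1-\delta$, from $O(\log(1/\delta)/\epsilon)$ uses of the circuit. For the lower bounds we need two more facts.

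\begin{theorem}[\cite{BBCMW01}]\label{poly}
The acceptance probability of a quantum algorithm making $q$ queries to a string of signs is a multilinear polynomial of degree at most $2q$ in those signs.
\end{theorem}

\begin{theorem}[\cite{Z12}]\label{range}
Consider an oracle whose values are independent samples from a distribution $\mathcal D$. Consider also an oracle that draws only $r$ independent samples from $\mathcal D$ and assigns to each input one of them, chosen uniformly and independently. A quantum algorithm with $q$ queries distinguishes the two with advantage $O(q^3/r)$.
\end{theorem}

\section{A latent factor model for recommendation systems}

\subsection{The ratings}
Fix a sampling probability $p\in(0,1)$ and a \emph{link}, that is, an odd nondecreasing function $\phi:\R\to[-1,1]$ that is not identically zero. Both are known to the algorithms, and implied constants may depend on them. Let $\lambda=\E[g\phi(g)]\in(0,1)$. We call the link \emph{smooth} if $\phi=\sin\vartheta$ for a function $\vartheta$ with bounded first and second derivatives. The logistic link $\tanh(\beta x)$ is smooth, with $\vartheta'(x)=\beta/\cosh(\beta x)$.

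\begin{defn}
Let $u_1,\dots,u_m,v_1,\dots,v_n$ be independent standard Gaussian vectors in $\R^k$. The \emph{utility matrix} is $P_{ab}=\ip{u_a}{v_b}/\sqrt k$. Given the vectors, the \emph{ratings} $S_{ab}\in\{\pm1\}$ are independent with means $\phi(P_{ab})$. Each position belongs to the set $\Omega$ of known ratings independently with probability $p$. The \emph{data matrix} $A$ equals $S$ on $\Omega$ and $0$ elsewhere.
\end{defn}

\begin{defn}
A \emph{recommendation algorithm} is given a user $i$ and outputs a product $j$. It succeeds if $(i,j)\notin\Omega$ and $S_{ij}=1$. A \emph{prediction algorithm} is given a fixed pair $(i,j)$, with the data conditioned on $(i,j)\notin\Omega$, and succeeds if it outputs $S_{ij}$. Success probabilities are taken over both the data and the algorithm.
\end{defn}

The requirement $(i,j)\notin\Omega$ is essential. Without it one could return a product that the user has already approved.

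\subsection{Access to the data}\label{access}
The data structure of \cite{KP17} consists of binary trees. A leaf holds the square and the sign of an entry, and an inner node holds a sum of squares. A \emph{query} reads one entry of $A$, or one cell of this structure for $A$ or $A^\top$. We also count as one query a request for the norm of a row or column, or for a length-squared sample as in \cite{T19}.

Since $A_{ab}^2$ is the indicator of $\Omega$, each query can be answered from $\Omega$ and at most one known rating. In all lower bounds we give the algorithm $\Omega$ for free, and then count only queries to ratings.

\section{Quantum recommendations in time $\sqrt k$}

Let $N$ be the least power of two that is at least $k\log^3k$, and assume $m,n\ge N$. The algorithms use only a fixed $N\times N$ submatrix containing row $i$, and also column $j$ in the case of prediction. So in this section we take $m=n=N$.

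\subsection{The projected matrix}
A measurement ignores the sign of an amplitude, so we shift the data to make good products heavier than bad ones. Let
\[
B=A+p\lambda\one\one^\top,\qquad M=p\lambda(P+\one\one^\top),\qquad \sigma=\frac{p\lambda N}{2\sqrt k}.
\]
The difference $Z=B-M=A-p\lambda P$ contains the sampling noise and the nonlinear part of the link. We bound it in the appendix.

\begin{lemma}\label{noise}
$\E\norm{Z}^2=o(N^2/k)$.
\end{lemma}

We now follow the argument of Achlioptas and McSherry \cite{AM01}. Let $\mathcal G$ be the event that $B$ has $k+1$ singular values that are at least $\sigma$ and that all others are at most $\sigma/2$. On this event let $\Pi$ be as in Theorem \ref{proj}.

\begin{lemma}\label{approx}
$\Pr[\mathcal G]=1-o(1)$, and $\E[1_{\mathcal G}\,(B\Pi-M)_{ab}^2]=o(1)$ uniformly in $(a,b)$.
\end{lemma}
\begin{proof}
Let $U,V\in\R^{N\times k}$ have rows $u_a$ and $v_b$, so that
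\[
M=p\lambda\,[\one,U]\,\mathrm{diag}(1,k^{-1/2}I_k)\,[\one,V]^\top .
\]
By Theorem \ref{gauss} and $\E\norm{U^\top\one}^2=Nk=o(N^2)$, the Gram matrix of $[\one,U]$ is within $o(N)$ of $NI$ with probability $1-o(1)$. The same holds for $V$. In that case $M$ has rank $k+1$ and its nonzero singular values are at least $(2-o(1))\sigma$. Lemma \ref{noise} gives $\norm Z=o(\sigma)$ with probability $1-o(1)$, and Weyl's inequality gives the first claim.

On $\mathcal G$, the matrix $B\Pi$ is a best approximation of $B$ of rank $k+1$, so $\norm{B\Pi-M}\le2\norm Z$. This difference has rank at most $2k+2$. Hence
\[
\E[1_{\mathcal G}\norm{B\Pi-M}_F^2]\le8(k+1)\,\E\norm Z^2=o(N^2).
\]
By symmetry all $N^2$ entries contribute equally.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{Quantum recommendation of an unrated product}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Quantum access to the entries of $A$; a user $i$.
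\STATE Prepare $\frac1{\sqrt N}\sum_j\ket j\big(\tfrac12B_{ij}\ket0+(1-\tfrac14B_{ij}^2)^{1/2}\ket1\big)$.
\STATE Apply to the first register the circuit of Theorem \ref{proj} for $B$, with threshold $\sigma$ and $\delta=1/k$.
\STATE Measure all registers, and let $j$ be the value of the first. If all other qubits are $0$ and $A_{ij}=0$, output $j$. Otherwise return to step 1, giving up after $\lceil\log k\rceil$ rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{qrec}
For every link, Algorithm \ref{alg} makes $O(\sqrt k\log^2k)$ queries, runs in time $O(\sqrt k\,\mathrm{polylog}(mn))$, and succeeds with probability $(1+\lambda)/2\pm o(1)$.
\end{theorem}
\begin{proof}
The cost follows from $N/\sigma=O(\sqrt k)$. On $\mathcal G$, the amplitude of $\ket j\ket{0\cdots0}$ after step 2 is $y_j/(2\sqrt N)$, where $\norm{y-\Pi B_i}\le2\sqrt N/k=o(1)$. By Lemma \ref{approx}, $\norm{y-M_i}^2/N\to0$ in probability.

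Let $J$ be the set of products that user $i$ has not rated. Given $u_i$, the utilities $P_{ij}$ are independent centered Gaussians of variance $\norm{u_i}^2/k$, which tends to $1$. They are independent of $J$. By the law of large numbers, in probability,
\begin{align*}
\frac1N\sum_{j\in J}|y_j|^2&\to(1-p)p^2\lambda^2\,\E[(1+g)^2]=2(1-p)p^2\lambda^2,\\
\frac1N\sum_{j\in J}|y_j|^2\phi(P_{ij})&\to(1-p)p^2\lambda^2\,\E[(1+g)^2\phi(g)]=2(1-p)p^2\lambda^3 .
\end{align*}
By the first limit, each round produces an output with constant probability, so the algorithm gives up with probability $o(1)$. The output is $j\in J$ with probability proportional to $|y_j|^2$. Given $P$ and $A$, the unknown rating $S_{ij}$ has mean $\phi(P_{ij})$. The expected rating of the output therefore tends to the ratio of the two limits, which is $\lambda$.
\end{proof}

The same estimate gives the other three upper bounds in our table.

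\begin{theorem}\label{qpred}
For every link, a given utility $P_{ij}$ can be estimated within $o(1)$, with probability $1-o(1)$, using $\widetilde O(k)$ quantum queries or $\widetilde O(k^2)$ classical queries. At these costs one can predict with success probability $(1+\E|\phi(g)|)/2-o(1)$, and recommend with any constant success probability below $(1+\sup\phi)/2$.
\end{theorem}
\begin{proof}
By Lemma \ref{approx}, $(B\Pi)_{ij}/(p\lambda)-1$ is within $o(1)$ of $P_{ij}$ with probability $1-o(1)$. This remains true after conditioning on $(i,j)\notin\Omega$, an event of constant probability. A classical algorithm computes this number by reading all $N^2$ entries. A quantum algorithm estimates the amplitude $y_j/(2\sqrt N)$ within $1/(L\sqrt N)$, which takes $\widetilde O(\sqrt N)$ uses of steps 1 and 2. To predict, output the sign of the estimate. To recommend, estimate the utilities of a large constant number of products and output the best unrated one.
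\end{proof}

\section{Classical recommendations need $k^2$ queries}

We prove the lower bound for algorithms that see the utilities themselves. Algorithms are arbitrary measurable strategies.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $m,n$ and $k\ge2$. Suppose a randomized algorithm adaptively reads at most $q$ entries of $P$, as exact real numbers, and outputs a position $(\hat\imath,\hat\jmath)$ that it has not read. Then for every nondecreasing $f:\R\to[0,1]$,
\[
\E f(P_{\hat\imath\hat\jmath})\le\E f(g)+\frac{C\sqrt{q+k}\,\log^2k}{k}.
\]
\end{theorem}

All implied constants in sections \ref{moving} and \ref{hiding}, and in the proof of this theorem, are absolute.

\subsection{Moving one entry}\label{moving}

To change the entry $(i,j)$, we turn the vector of user $i$ towards the vector of product $j$. This alone would move the rest of row $i$ by about $1/\sqrt k$ per entry, which is too much. We therefore turn all the other products along with the user. Row $i$ and column $j$ are then unchanged except where they meet, and the remaining entries move by about $1/k$.

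\begin{lemma}\label{rotation}
Let $k$ be large, $k/3\le h\le k$ and $m,n\le k^4$. Let $x_a,y_b$ be independent standard Gaussian vectors in $\R^h$, let $X_{ab}=\ip{x_a}{y_b}/\sqrt k$, and fix $(i,j)$. There are matrices $X(\gamma)$, $\gamma\in\R$, determined by the vectors, and a pair $(\gamma^*,\xi)$ independent of the vectors with $\xi\sim N(0,1)$, such that:
\begin{enumerate}
\item[i.] The matrix $X'=X(\gamma^*)$ has the same distribution as $X$.
\item[ii.] Outside an event of probability at most $k^{-40}$ determined by the vectors, the first two derivatives of $X(\gamma)_{ab}$ are $O(L/\sqrt k)$, for all $\gamma$ and all $(a,b)\ne(i,j)$.
\item[iii.] Outside an event of probability at most $k^{-40}$ determined by $(\gamma^*,\xi)$, we have $\xi=O(\sqrt L)$ and $\gamma^*=\xi/\sqrt h+O(L/k)$.
\item[iv.] Outside these two events, $X'_{ij}=\sqrt{h/k}\,\xi+O(L/\sqrt k)$, and $X'_{ab}=X_{ab}+O(L^{3/2}/k)$ for all $(a,b)\ne(i,j)$.
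\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=y_j/\norm{y_j}$ and write $x_i=\norm{x_i}(e\sin\gamma_0+e'\cos\gamma_0)$, where $|\gamma_0|<\pi/2$ and $e'$ is a unit vector orthogonal to $e$. Let $R_\gamma$ be the rotation of the plane spanned by $e$ and $e'$ that takes $x_i$ to $\norm{x_i}(e\sin\gamma+e'\cos\gamma)$, extended by the identity on the orthogonal complement. Define $X(\gamma)$ by applying $R_\gamma$ to $x_i$ and to every $y_b$ with $b\ne j$, and leaving the other vectors as they are. Thus $X=X(\gamma_0)$. Take a fresh standard Gaussian vector $z\in\R^h$ and put $\xi=z_1$ and $\gamma^*=\arcsin(z_1/\norm z)$.

Given $y_j$, the variables $\norm{x_i}$, $\gamma_0$ and $e'$ are independent, and $\gamma_0$ is distributed as $\gamma^*$. So $(R_{\gamma^*}x_i,y_j)$ is distributed as $(x_i,y_j)$. Given $(x_i,y_j,z)$ the rotation is fixed, so the vectors $x_a$ for $a\ne i$ and $R_{\gamma^*}y_b$ for $b\ne j$ are independent standard Gaussians. This proves (i).

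Let $Q$ project onto the plane of the rotation. Given $(x_i,y_j)$, the vectors $Qx_a$ for $a\ne i$ and $Qy_b$ for $b\ne j$ are standard Gaussians in two dimensions. By Gaussian tail bounds, with probability at least $1-k^{-40}$ they all have norm $O(\sqrt L)$, and also
\[
\gamma_0=O(\sqrt{L/k}),\qquad \norm{x_i},\norm{y_j}=\sqrt h+O(\sqrt L).
\]
The exceptional event in (ii) is the failure of one of these bounds. Entries of row $i$ and column $j$ other than $(i,j)$ do not depend on $\gamma$. For $a\ne i$ and $b\ne j$ we have $X(\gamma)_{ab}=\ip{x_a}{R_\gamma y_b}/\sqrt k$, whose derivatives are at most $\norm{Qx_a}\norm{Qy_b}/\sqrt k$ in absolute value. This proves (ii).

Part (iii) follows from the tail bounds $z_1=O(\sqrt L)$ and $\norm z=\sqrt h+O(\sqrt L)$. For (iv), use $X'_{ij}=\norm{x_i}\norm{y_j}\sin\gamma^*/\sqrt k$ for the first claim, and (ii) with $\gamma^*-\gamma_0=O(\sqrt{L/k})$ for the second.
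\end{proof}

\subsection{Hiding small changes}\label{hiding}

If each answer carried independent Gaussian noise, a change of size $\delta$ in every entry would be invisible to $o(1/\delta^2)$ queries. Our answers carry no noise, but we show that a part of the low rank matrix can take its place.

Call a family of vectors \emph{$D$-regular} if the Gram matrix of any $D$ or fewer of them has its eigenvalues in $[1/10,1]$. This is a restricted isometry condition \cite{CT05}. Fix $D$-regular families $(s_b)_{b\le n}$ and $(t_a)_{a\le m}$. For a collection of vectors $z=((\alpha_a),(\beta_b))$, viewed as one long vector, let
\begin{equation}\label{defW}
W(z)_{ab}=\ip{\alpha_a}{s_b}+\ip{t_a}{\beta_b}.
\end{equation}
The first term alone could fit arbitrary values on $D$ entries per row. The two terms together can fit any $D^2$ entries.

\begin{lemma}\label{fit}
Let $E$ be a set of at most $D^2$ positions, and let $|\Delta_{ab}|\le\delta$ on $E$. There is a $z$ with $W(z)=\Delta$ on $E$ and $\norm z\le21\delta\sqrt{|E|}$.
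\end{lemma}
\begin{proof}
We may take $\delta=1$. Regularity has two consequences, which hold for both families. First, for any $D$ or fewer indices $b$ and any targets $w_b$, there is an $\alpha$ with $\ip\alpha{s_b}=w_b$ and $\norm\alpha^2\le10\sum w_b^2$. Second, for any $d$ indices and any $\alpha$, we have $\sum_b\ip\alpha{s_b}^2\le\lceil d/D\rceil\norm\alpha^2$.

Call a row or column \emph{heavy} if it contains more than $D$ positions of $E$, and \emph{light} otherwise. There are at most $D$ heavy columns. Let $d_a$ be the number of positions of $E$ in row $a$.

For a light row $a$, choose $\alpha_a$ with $\ip{\alpha_a}{s_b}=\Delta_{ab}$ for all $(a,b)\in E$ and $\norm{\alpha_a}^2\le10d_a$. For a heavy row, impose these equations only for heavy columns $b$, which gives $\norm{\alpha_a}^2\le10D\le10d_a$. The residual $w_{ab}=\Delta_{ab}-\ip{\alpha_a}{s_b}$ vanishes on $E$ unless $a$ is heavy and $b$ is light. For heavy $a$,
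\[
\sum_{b:(a,b)\in E}w_{ab}^2\le2d_a+2\cdot\frac{2d_a}D\cdot10D=42d_a .
\]
For a light column $b$, choose the shortest $\beta_b$ with $\ip{t_a}{\beta_b}=w_{ab}$ for all $(a,b)\in E$. For a heavy column put $\beta_b=0$. Then $W(z)=\Delta$ on $E$, and $\norm z^2\le10|E|+420|E|\le21^2|E|$.
\end{proof}

The vector $z$ depends on $E$, which an adaptive algorithm chooses as it goes. This does no harm, because the bound on $\norm z$ holds for every $E$. The next proof ends with the likelihood ratio estimate familiar from the Gaussian mechanism in differential privacy \cite{DR14}.

\begin{lemma}\label{hide}
Let $W=W(z)$ for a standard Gaussian $z$. Let $G$ be a function with values in $[0,1]$, computed by a deterministic algorithm that adaptively reads at most $q\le D^2$ entries of its argument. Let $\Delta$ be a fixed matrix with entries in $[-\delta,\delta]$, and put $\rho=21\delta\sqrt q$. For every $\tau>0$,
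\[
\E\,G(W+\Delta)\le e^{\tau\rho+\rho^2/2}\,\E\,G(W)+e^{-\tau^2/2}.
\]
\end{lemma}
\begin{proof}
We may assume that exactly $q$ distinct positions $e_1,\dots,e_q$ are read. Write $W(z)_e=\ip z{w_e}$. By Lemma \ref{fit}, any $q$ of the vectors $w_e$ are linearly independent. Let $\hat w_1,\dots,\hat w_q$ be obtained from $w_{e_1},\dots,w_{e_q}$ by Gram--Schmidt orthonormalization, say $\hat w_\ell=\sum_{r\le\ell}c_{\ell r}w_{e_r}$. Define
\[
\zeta_\ell=\sum_{r\le\ell}c_{\ell r}\cdot(\text{answer to query }r),\qquad d_\ell=\sum_{r\le\ell}c_{\ell r}\Delta_{e_r}.
\]
The first $\ell$ answers and $(\zeta_1,\dots,\zeta_\ell)$ determine each other. The quantities $e_\ell$, $\hat w_\ell$ and $d_\ell$ are functions of $\zeta_1,\dots,\zeta_{\ell-1}$.

For any sequence of answers, let $z_E$ be the vector given by Lemma \ref{fit} for the set $E$ of positions read. Then $d_\ell=\ip{z_E}{\hat w_\ell}$, so Bessel's inequality gives $\sum_\ell d_\ell^2\le\rho^2$.

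On input $W$ we have $\zeta_\ell=\ip z{\hat w_\ell}$, and on input $W+\Delta$ we have $\zeta_\ell=\ip z{\hat w_\ell}+d_\ell$. In both cases $\ip z{\hat w_\ell}$ is a standard Gaussian given the past, because $\hat w_\ell$ is orthogonal to all directions revealed so far. The likelihood ratio of the second transcript to the first is therefore
\[
\Lambda=\exp\Big(\sum_\ell d_\ell(\zeta_\ell-d_\ell)+\frac12\sum_\ell d_\ell^2\Big).
\]
On input $W+\Delta$, the sum $Y=\sum_\ell d_\ell(\zeta_\ell-d_\ell)$ satisfies $\E\exp(\mu Y-\frac{\mu^2}2\sum_\ell d_\ell^2)=1$ for all $\mu$. Hence $\E e^{\mu Y}\le e^{\mu^2\rho^2/2}$ and $\Pr[Y>\tau\rho]\le e^{-\tau^2/2}$. On all other transcripts $\Lambda\le e^{\tau\rho+\rho^2/2}$, and the claim follows.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{main}]
Taking $C$ large, we may assume that $k$ is large and that $q\le k^2/L^4$, since otherwise the bound exceeds $1$. Fix the coins of the algorithm. Rows and columns that have not been used carry fresh independent vectors. Renaming them in order of first use therefore does not change the joint distribution of the answers and the output entry. At most $q+1$ rows and columns are used, so we may take $m=n=k^2$.

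Split the $k$ coordinates into four blocks, each of size between $k/5$ and $k/3$. Write $P=X+W$, where $X$ is the contribution of the first two blocks, of total size $h$, and $W$ is the contribution of the last two. These matrices are independent. Moreover $W$ has the form \eqref{defW}, with
\[
\alpha_a=u_a^{(3)},\qquad s_b=v_b^{(3)}/\sqrt k,\qquad t_a=u_a^{(4)}/\sqrt k,\qquad\beta_b=v_b^{(4)} .
\]
Let $D=\lfloor k/(2000L)\rfloor$, so that $q+1\le D^2$. Apply Theorem \ref{gauss} with $d$ the size of the block and $t=\sqrt d/8\ge\sqrt D$. Except with probability $2e^{-k/640}$, a given set of $D$ vectors $s_b$, or of $D$ vectors $t_a$, has Gram eigenvalues in $\frac dk[\frac9{16},\frac{25}{16}]\subseteq[\frac1{10},1]$. Each family has at most $k^{2D}\le e^{k/1000}$ such sets. So both families are $D$-regular except with probability $k^{-40}$.

Fix a position $(i,j)$. Let $I(\cdot)$ be the indicator that the algorithm, on a given input matrix, outputs $(i,j)$ without having read it. This function does not depend on the $(i,j)$ entry of its argument. We claim that there are $\epsilon=O(\sqrt{q+1}\,L^2/k)$ and $\eta=O(L/\sqrt k)$ such that, for every measurable $F:\R^2\to[0,1]$ that is nondecreasing in its first argument,
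\begin{equation}\label{step}
\E\big[I(P)\,F(X_{ij},W_{ij})\big]\le e^\epsilon\,\E\big[I(P)\,F(\sqrt{h/k}\,\xi+\eta,\,W_{ij})\big]+4k^{-40},
\end{equation}
where $\xi$ is a standard Gaussian independent of $(X,W)$.

To prove this, take $X'$ and $\xi$ from Lemma \ref{rotation}, independently of $W$. By part (i), the left side equals $\E[I(X'+W)F(X'_{ij},W_{ij})]$. Condition on everything except the vectors $\alpha_a$ and $\beta_b$. Except with probability $3k^{-40}$, part (iv) holds and both families are $D$-regular. Let $\Delta$ equal $X'-X$ away from $(i,j)$, and let $\Delta_{ij}=0$. The function
\[
G(Y)=I(X+Y)\,F(X'_{ij},Y_{ij})
\]
can be computed by reading $q+1$ entries of $Y$. It satisfies
\[
G(W+\Delta)=I(X'+W)F(X'_{ij},W_{ij}),\qquad G(W)\le I(P)F(\sqrt{h/k}\,\xi+\eta,W_{ij}).
\]
Lemma \ref{hide} with $\delta=O(L^{3/2}/k)$ and $\tau=\sqrt{80L}$ now gives \eqref{step}.

Apply \eqref{step} to $F(x,w)=f(x+w)$. After averaging over $\xi$, the expectation on the right is $\E[I(P)f_1(W_{ij})]$, where $f_1(w)=\E f(w+\sqrt{h/k}\,\xi+\eta)$ is nondecreasing. Inequality \eqref{step} also holds with the two halves of the coordinates exchanged, and we apply that version to $f_1$. The two independent Gaussians that appear have variances $h/k$ and $1-h/k$. As $\epsilon=O(1)$, we obtain
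\[
\E[I(P)f(P_{ij})]\le e^{2\epsilon}\,\E[I(P)]\;\E f(g+2\eta)+O(k^{-40}).
\]
Sum this over the $k^4$ positions. The terms $\E[I(P)]$ add up to $1$. Finally, $\E f(g+2\eta)\le\E f(g)+\eta$, because $g$ and $g+2\eta$ are within $\eta$ in total variation. Thus $\E f(P_{\hat\imath\hat\jmath})\le\E f(g)+O(\epsilon+\eta+k^{-36})$.
\end{proof}

\begin{cor}\label{classical}
For every link and all $m,n,p$, a classical recommendation or prediction algorithm with $q$ queries succeeds with probability at most $\frac12+O(\sqrt{q+k}\,\log^2k/k)$. This is $\frac12+o(1)$ when $q=o(k^2/\log^4k)$.
\end{cor}
\begin{proof}
Fix $\Omega$. By section \ref{access}, each query can be simulated by reading at most one entry of $P$ in $\Omega$ and generating its rating. Let $f=(1+\phi)/2$, so that $\E f(g)=1/2$. Given $P$ and the answers, a position outside $\Omega$ has rating $1$ with probability $f(P_{ij})$, and it has not been read. Theorem \ref{main} now bounds the success probability of recommendation. An output inside $\Omega$ is a failure and may be replaced by any unread position.

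For prediction, let $\mathcal E$ be the event that the guess is $+1$. Since $\E\phi(P_{ij})=0$, the success probability is $\frac12+\E[1_{\mathcal E}\phi(P_{ij})]$. Add a fresh row and column to $P$. Output $(i,j)$ on $\mathcal E$, and the intersection of the fresh row and column otherwise. Then $\E f(P_{\hat\imath\hat\jmath})=\frac12+\frac12\E[1_{\mathcal E}\phi(P_{ij})]$, and Theorem \ref{main} applies again.
\end{proof}

\section{The limits of quantum recommendation systems}

We now show that, for smooth links, the quantum algorithms of section 4 cannot be improved.

\begin{theorem}\label{qlower}
Fix a smooth link, and consider a quantum algorithm with $q$ queries.
\begin{enumerate}
\item[i.] If $q=o(\sqrt k/\log k)$, it recommends successfully with probability at most $\frac12+o(1)$.
\item[ii.] If $q=o(k/\log^{3/2}k)$, it predicts successfully with probability at most $\frac12+o(1)$.
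\item[iii.] If $q=o(k^{4/7}/\log k)$, it recommends successfully with probability at most $\frac{1+\lambda}2+o(1)$.
\end{enumerate}
\end{theorem}

Fix $\Omega$. For recommendation, let $J$ be the set of products that user $i$ has not rated. We may assume that $J$ is nonempty and that the output always lies in $J$. For prediction let $J=\{j\}$. We let the algorithm query every rating outside $\{i\}\times J$, and call these positions \emph{visible}. A query in the sense of section \ref{access} can be simulated with $O(1)$ such queries.

\subsection{Two lemmas}

\begin{lemma}\label{small}
Let $q\ge1$ and $r=\lceil q^3L\rceil$. At a loss of $O(1/L)$ in success probability, we may assume that $|J|\le r$ and $m,n\le2r$.
\end{lemma}
\begin{proof}
Given the user vectors, the columns of $S$ are independent and identically distributed. View $S$ as an oracle that returns whole columns. Running the algorithm and checking its answer takes $O(q)$ queries to this oracle. Apply Theorem \ref{range} to the columns outside $J$ and then, in the case of recommendation, to the columns in $J$. This leaves a matrix with at most $2r$ columns drawn from the same model. Given its product vectors, the rows other than $i$ are independent and identically distributed, and we apply Theorem \ref{range} to them. Each step changes the success probability by $O(q^3/r)$. An algorithm for the small matrix can choose the random assignments itself and simulate the final experiment.
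\end{proof}

In all three parts of Theorem \ref{qlower} we thus have $m,n\le k^4$, so Lemma \ref{rotation} is available.

\begin{lemma}\label{slow}
Let $\mathrm{acc}(\theta)$ be the acceptance probability of a $q$-query quantum algorithm when the visible ratings $S_e$ are independent with means $\sin\theta_e$. Let $|\Delta_e|\le\delta$ for all $e$. Then $\mathrm{acc}(\theta+t\Delta)=|\psi(t)|^2$ for a function $\psi$ with $|\psi'|\le q\delta$ and $|\psi''|\le(q\delta)^2$. In particular,
\[
\big|\sqrt{\mathrm{acc}(\theta+\Delta)}-\sqrt{\mathrm{acc}(\theta)}\big|\le q\delta,\qquad|\mathrm{acc}(\theta+\Delta)-\mathrm{acc}(\theta)|\le2q\delta .
\]
\end{lemma}
\begin{proof}
By Theorem \ref{poly} and independence, $\mathrm{acc}(\theta+t\Delta)$ is a polynomial of degree at most $2q$ in the functions $\sin(\theta_e+t\Delta_e)$. Its frequencies in $t$ are therefore at most $2q\delta$ in absolute value. It is a probability for every real $t$, so Theorem \ref{bernstein} applies.
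\end{proof}

Given $P$, the ratings have this form with $\theta_e=\vartheta(P_e)$. Recall that $\vartheta$ is Lipschitz, and hence so are $\phi$ and $f=(1+\phi)/2$.

\subsection{Proof of Theorem \ref{qlower}}

For a recommendation algorithm, let $\pi_j(P)$ be the probability of the output $j$ given $P$. It depends only on the visible entries. The success probability is $w=\sum_{j\in J}\E[\pi_j(P)f(P_{ij})]$.

\paragraph{The cost of recommendation.}
Let $\hat u=u_i/\norm{u_i}$, and obtain $P'$ by reflecting every $v_j$ with $j\in J$ in the hyperplane orthogonal to $\hat u$. Then $P'$ is distributed as $P$, and $f(P_{ij})=1-f(P'_{ij})$ for $j\in J$. The only visible entries that change are those with $a\ne i$ and $j\in J$. They change by $2|\ip{u_a}{\hat u}\ip{v_j}{\hat u}|/\sqrt k$, and with probability $1-o(1)$ this is $O(L/\sqrt k)$ for all of them.

Fix such a pair $P,P'$, and consider the algorithm that accepts with the fixed probability $f(P_{ij})$ when the output is $j$. Lemma \ref{slow} gives
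\[
\sum_{j\in J}\pi_j(P)f(P_{ij})\le\sum_{j\in J}\pi_j(P')\big(1-f(P'_{ij})\big)+O(qL/\sqrt k).
\]
Taking expectations, $w\le1-w+o(1)$. This proves (i).

\paragraph{The cost of prediction.}
Let $\mu(P)\in[-1,1]$ be the expected guess given $P$. Apply Lemma \ref{rotation} with $h=k$ and $X=P$, and write $P'=X'$. By part (iv) and Lemma \ref{slow}, with probability $1-o(1)$ we have $\mu(P')=\mu(P)+O(qL^{3/2}/k)$ and $\phi(P'_{ij})=\phi(\xi)+o(1)$. The success probability is therefore
\[
\tfrac12+\tfrac12\E[\mu(P')\phi(P'_{ij})]=\tfrac12+\tfrac12\E[\mu(P)]\,\E[\phi(\xi)]+o(1)=\tfrac12+o(1).
\]
This proves (ii).

\paragraph{The accuracy of recommendation.}
We show that the amplitude of recommending $j$ is almost an affine function of the utility of $j$. The function $1+x$ used by Algorithm \ref{alg} then turns out to be the best affine function. We may assume $q\ge\sqrt k$. Put $\kappa=q^2L^3/k^2$, and note that $\kappa\ge1/k$.

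Fix $j\in J$ and apply Lemma \ref{rotation} to $(i,j)$ with $h=k$, obtaining $P(\gamma)$ and $P'=P(\gamma^*)$. Condition on the latent vectors, outside the exceptional event of part (ii). For visible $e$ define
\[
\theta_e=\vartheta(P(0)_e),\qquad\Delta_e=\frac1{\sqrt k}\,\frac{d}{d\gamma}\vartheta(P(\gamma)_e)\Big|_{\gamma=0}.
\]
By the chain rule, the first two derivatives of $\vartheta(P(\gamma)_e)$ are $O(L/\sqrt k)$. So $\Delta_e=O(L/k)$. Outside the exceptional event of part (iii), Taylor's theorem gives
\[
\vartheta(P'_e)=\theta_e+\xi\Delta_e+O(L^2/k^{3/2}).
\]
Apply Lemma \ref{slow} to the event that the output is $j$, and put $c_0=\psi(0)$ and $c_1=\psi'(0)$. Both have absolute value at most $1$ for large $k$. Let $a=\sqrt{\pi_j(P')}$ and $b=|c_0+c_1\xi|$. Outside the same exceptional event,
\[
a=|\psi(\xi)|+O(qL^2/k^{3/2})=b+O\big(qL^2/k^{3/2}+(qL/k)^2\xi^2\big)=b+O(\kappa).
\]
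That event has probability at most $k^{-40}$, and $|a-b|\le2+|\xi|$ always. By Cauchy--Schwarz, $\norm{a-b}_2=O(\kappa)$, where the norm is taken over $(\gamma^*,\xi)$. Consequently
\begin{equation}\label{close}
\E|a^2-b^2|\le\norm{a-b}_2\,(2\norm a_2+\norm{a-b}_2)=O(\kappa\norm a_2+\kappa^2).
\end{equation}
Since $\phi$ is odd,
\begin{equation}\label{affine}
\E[b^2f(\xi)]=\frac{|c_0|^2+|c_1|^2}2+\lambda\,\mathrm{Re}(c_0\overline{c_1})\le\frac{1+\lambda}2\,\E[b^2].
\end{equation}
By part (iv), $f(P'_{ij})\le f(\xi)+O(L/\sqrt k)$ except with probability $k^{-40}$. We combine this with \eqref{close} and \eqref{affine}, and average over the latent vectors using the concavity of the square root. Let $w_j=\E\pi_j(P)$. As $P'$ is distributed as $P$,
\[
\E[\pi_j(P)f(P_{ij})]\le\Big(\frac{1+\lambda}2+O(L/\sqrt k)\Big)w_j+O(\kappa\sqrt{w_j}+\kappa^2).
\]
Now sum over $j\in J$. We have $\sum_jw_j=1$ and $|J|\le r$, so $\sum_j\sqrt{w_j}\le\sqrt r$. Hence
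\[
w\le\frac{1+\lambda}2+o(1)+O(\kappa\sqrt r+\kappa^2r).
\]
Finally $\kappa^2r=O(q^7L^7/k^4)=o(1)$. This proves (iii). \qed

\medskip
By Theorem \ref{qpred}, $\widetilde O(k)$ quantum queries suffice to exceed the accuracy $(1+\lambda)/2$. The exponent at which this first becomes possible lies between $4/7$ and $1$, and we leave its value open.

\appendix

\section{The norm of the noise}

We prove the estimate used in section 4. Expanding an inner product kernel in orthogonal polynomials is a standard method; see for example \cite{CS13}.

\begin{lemma}[Lemma \ref{noise} restated]
Let $m=n=N$ with $k\log^3k\le N\le2k\log^3k$, and let $Z=A-p\lambda P$. Then $\E\norm Z^2=O(N^2k^{-3/2}+N\log^2N)=o(N^2/k)$.
\end{lemma}
\begin{proof}
Let $K(u,v)=\phi(\ip uv/\sqrt k)-\lambda\ip uv/\sqrt k$, and let $\mathcal K$ be the integral operator with this kernel on $L^2$ of the standard Gaussian measure on $\R^k$. We first show that $\norm{\mathcal K}^2=O(k^{-3/2})$.

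Let $c_\ell(r)$ be the coefficients of $x\mapsto\phi(rx)-\lambda rx$ in the orthonormal Hermite basis. They vanish for even $\ell$, and $\sum_{\ell\ge3}c_\ell(r)^2\le1$ because $|\phi|\le1$. The coefficient $c_1(r)=\E[g\phi(rg)]-\lambda r$ vanishes at $r=1$ and is bounded for $r\le1/2$. Differentiating the Gaussian density gives
\[
\frac d{dr}\E[g\phi(rg)]=\frac1r\E[(g^3-2g)\phi(rg)],
\]
which is bounded for $r\ge1/2$. Hence $c_1(r)=O(|r-1|)$ for all $r>0$.

Take independent standard Gaussian vectors $u,u'$. Let $r=\norm u/\sqrt k$ and $r'=\norm{u'}/\sqrt k$, and let $\tau$ be the cosine of the angle between them. These three variables are independent, with $\E(r-1)^2\le\E(r^2-1)^2=2/k$, $\E\tau^2=1/k$ and $\E\tau^6\le15/k^3$. We have
\[
\big|\E_vK(u,v)K(u',v)\big|=\Big|\sum_\ell c_\ell(r)c_\ell(r')\tau^\ell\Big|\le|c_1(r)c_1(r')\tau|+|\tau|^3 .
\]
Bounding the operator norm of $\mathcal K\mathcal K^*$ by its Hilbert--Schmidt norm,
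\[
\norm{\mathcal K}^4\le\E_{u,u'}\big(\E_vK(u,v)K(u',v)\big)^2=O(k^{-3}).
\]

Next let $\Gamma$ be the $N\times N$ Gram matrix of the functions $K(\cdot,v_b)$. These are independent vectors in $L^2$ with second moment operator $\mathcal K\mathcal K^*$. Their squared norms are at most $2+2\norm{v_b}^2/k$, and the maximum of these numbers has expectation $O(1)$. Theorem \ref{rudelson} gives
\[
\E\norm\Gamma=O(Nk^{-3/2}+\log N).
\]

Given the product vectors, the rows of $Z$ are independent and identically distributed. Given also $u_a$, the entries of row $a$ are independent, with means $pK(u_a,v_b)$ and variances at most $1$. So the second moment matrix of a row is $p^2\Gamma$ plus a diagonal matrix of norm at most $1$.

Each $P_{ab}$ is $\norm{u_a}/\sqrt k$ times a standard Gaussian, and these Gaussians are jointly independent of the norms $\norm{u_a}$. Hence $\E\max_{a,b}P_{ab}^2=O(\log N)$ and $\E\max_a\norm{Z_a}^2=O(N\log N)$. Applying Theorem \ref{rudelson} given the product vectors, and then averaging over them,
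\[
\E\norm Z^2\le2N(\E\norm\Gamma+1)+O(N\log^2N)=O(N^2k^{-3/2}+N\log^2N).
\]
The ratio of this bound to $N^2/k$ is $O(k^{-1/2}+1/\log k)$.
\end{proof}

\end{document}
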